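# Graph Convolution Network based Recommender Systems: The Optimal Trade-off between Depth, Parameters and Samples under Bounded Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for recommenders based on Graph Convolution Networks (GCNs) control the gap between training and test risk. They do not say when the test risk is low, or what a layer is worth. We determine, up to constant factors, how many ratings a recommender with $L$ layers and $b$ trained bits needs in order to match the best norm-bounded matrix factorization on $n$ users and items. We assume squared loss, no informative side features, and bounded lift: no user-item pair is more than a constant times likelier than under independence. Popularities and ratings are arbitrary.

If each embedding also has at most $b$ bits, the answer is $n(n/b)^{1/L}$, for every $b$ between a constant and $n$. If embeddings may have any size, it is $n\min\{(n/b)^{1/L},\,n^{1/(2L-1)}\}$. The constants depend on the depth, the accuracy, the lift bound, and the dimension and norm of the factorization. The lower bounds hold for every architecture and training procedure. The first rate is attained by linear, symmetrically normalized graph convolution followed by one non-linear readout. Both rates can fail without the lift bound.

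## 1 Introduction

GCN-based recommenders [2, 3, 4] stack layers on the premise that distant parts of the user-item graph carry useful signal. Deng et al. [1] proved a learning guarantee for such models. With fixed input features, shared $d\times d$ weights and $m$ samples, their bound on the generalization gap is $\tilde O(\mathcal C^{2L}d/\sqrt m)$, where $\mathcal C$ depends on the weights, the activation and the graph filter.

Such a bound cannot show a benefit of depth, since a model that predicts nothing also has a small gap. We therefore ask:

*How much data does an $L$-layer GCN need to recommend as well as the best embedding model, and how does this depend on the number of parameters it trains?*

We answer this for rating prediction with squared loss, under bounded lift and without informative side features. The contributions are as follows.

- We find the minimax sample complexity for every fixed depth, with no logarithmic gap (Theorem 1). On a graph of average degree $k$, each layer divides the necessary number of trained bits by order $k$.
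- We bound the excess risk of an explicit GCN whose graph is built from its own training set (Proposition 1). The bound has no factor exponential in $L$ and no ratio of degrees.
- We show that, with a constant number of trained bits, $L$ layers with unrestricted embeddings are worth $2L-1$ layers with small embeddings.
- We show that the lift assumption cannot be dropped (Proposition 4).

## 2 Preliminaries

### 2.1 Problem Setting

Let $V=\mathcal U\cup\mathcal I$ consist of $n/2$ users and $n/2$ items. The training set $S=\{(u_a,i_a,y_a)\}_{a=1}^m$ is drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal U\times\mathcal I\times[-1,1]$. The risk of a predictor is $\mathcal L(f)=\mathbb E(f(u,i)-y)^2$, and $\hat{\mathcal L}$ is its empirical version.

Fix $d\ge1$ and $B\ge1$, and let $\mathbb B=\{z\in\mathbb R^d:\|z\|_2^2\le B\}$. The benchmark is matrix factorization with a free embedding for every node:
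$$\mathcal M=\{(u,i)\mapsto z_u^Tz_i:\ z_v\in\mathbb B\text{ for all }v\},\qquad \mathcal L^*=\min_{f\in\mathcal M}\mathcal L(f).$$
We do not assume that $\mathcal M$ fits the data.

Let $\mu(u,i)$ be the probability of a pair, and let $\pi_u,\pi_i$ be its marginals.

**Assumption 1 (Bounded lift).** For a constant $\Lambda\ge1$, we have $\mu(u,i)\le\Lambda\pi_u\pi_i$ for all $u,i$.

The marginals may be arbitrarily skewed, and exposure may depend on preference.

### 2.2 Recommenders of Depth $L$

The training set forms a bipartite multigraph whose edges carry ratings. Let $N_L(v)$ be the set of nodes within distance $L$ of $v$. The *view* of $v$ consists of:

- the identity of $v$;
- the samples, with their indices, that have an endpoint in $N_{L-1}(v)$;
- for each node of $N_L(v)$, the indices at which it was sampled, and hence its degree.

**Definition 1.** A *recommender of depth $L$ with $b$ trained bits* draws a random seed $\omega$ and computes $\theta\in\{0,1\}^b$ from $(S,\omega)$ by an arbitrary training map. It predicts
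$$\hat f(u,i)=\mathrm{Dec}(\omega,\theta,e_u,e_i),\qquad e_v=\mathrm{Enc}(\omega,\theta,\text{view of }v),$$
where Enc and Dec are arbitrary functions. It is *compact* if every $e_v$ lies in $\{0,1\}^b$. It is *wide* if the embeddings are unrestricted.

The seed may contain random input features. At fixed precision and with data-independent input features, the model of [1] is compact with $b=O(Ld^2)$. Subgraph models [5] are wide. Trainable ID embeddings correspond to $b\ge n$.

Let $m^{\rm c}(n,L,b)$ be the least $m$ at which some compact recommender has $\mathbb E\mathcal L(\hat f)\le\mathcal L^*+\epsilon$ for every $\mathcal D$ satisfying Assumption 1. Define $m^{\rm w}(n,L,b)$ in the same way for wide recommenders.

## 3 Sample Complexity of GCN-based Recommendation

**Theorem 1.** *Fix $L,d,B,\Lambda\ge1$ and $\epsilon\in(0,1/2]$. There is a constant $b_0$ such that*
$$m^{\rm c}(n,L,b)=\Theta\big(n\,(n/b)^{1/L}\big)\qquad\text{for }b_0\le b\le n,$$
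$$m^{\rm w}(n,L,b)=\Theta\big(n\min\{(n/b)^{1/L},\ n^{1/(2L-1)}\}\big)\qquad\text{for }1\le b\le n.$$
*Both $b_0$ and the implied constants depend only on $L,d,B,\Lambda,\epsilon$.*

The theorem follows from Propositions 1–3. All proofs are in the appendix.

### 3.1 Learning Guarantee for Linear Graph Convolution

Set $w_v=2\deg(v)/m+1/n$ and $D=\mathrm{diag}(w)$, so that $\sum_vw_v=5$. We use an unsigned filter ($c=0$) and a rating-weighted filter ($c=1$):
$$A_c=\frac1m\sum_{a=1}^my_a^c\,(\mathbf 1_{u_a}\mathbf 1_{i_a}^T+\mathbf 1_{i_a}\mathbf 1_{u_a}^T),\qquad\tilde A_c=D^{-1/2}A_cD^{-1/2},$$
with $y^0=1$. Both filters have spectral norm at most 1.

Let $X\in\mathbb R^{n\times p}$ hold frozen standard Gaussian features, and let $H_c=\tilde A_c^LX$. The trained weights are $W_0\in\mathbb R^{p\times d^2}$ and $W_1\in\mathbb R^{p\times d}$. Read row $u$ of $H_0W_0$ as a $d\times d$ matrix $\Sigma$, and row $u$ of $H_1W_1$ as a vector $\beta$. The user embedding is
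$$e_u\in\arg\min_{z\in\mathbb B}\ z^T\Sigma z-2\beta^Tz. \tag{1}$$
Items are embedded in the same way, with an independent copy of $X$ and their own weights. The score is $e_u^Te_i$.

The readout (1) is one step of alternating least squares, which needs only one-hop moments of the neighbors' embeddings. The first lemma recovers such one-hop quantities from $L$-hop features. For a symmetric matrix $M$ with eigenvalues $\lambda_j$, define the effective dimension
$$\mathrm{ed}_L(M,\delta)=\sum_j\min\{1,(\lambda_j/\delta)^{2L}\}.$$

**Lemma 1 (Approximation).** *If $\delta>0$ and $p\ge2\,\mathrm{ed}_L(M,\delta)+2$, then for every fixed matrix $G$ with $n$ rows there is $W=W(M,X,G)$ with*
$$\mathbb E\|M^LXW-MG\|_F^2\le2\delta^2\|G\|_F^2,\qquad\mathbb E\|W\|_F^2\le\frac{2\delta^{2-2L}}p\|G\|_F^2 .$$

Let $\hat\delta$ be the least $\delta\in[1/m,1]$ with $p\ge2\max_c\mathrm{ed}_L(\tilde A_c,\delta)+2$, and let $\hat\delta=1$ if there is none. It can be computed from the training graph.

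**Lemma 2 (Spectrum of the training graph).** *Under Assumption 1, for $4\le p\le n$,*
$$\mathbb E\hat\delta\le C\left(\sqrt{\frac\Lambda p}+\sqrt{\frac{Ln\,(n/p)^{1/L}}m}\right).$$

**Proposition 1 (Excess Risk Bound).** *Let $4\le p\le n$, and let $\hat f$ minimize $\hat{\mathcal L}$ over the weights to within $1/m$. For every distribution,*
$$\mathbb E\mathcal L(\hat f)-\mathcal L^*\le CB^2\big(\mathbb E\hat\delta+\sqrt{n/m}\big).$$
*In particular, under Assumption 1,*
$$\mathbb E\mathcal L(\hat f)-\mathcal L^*\le CB^2\left(\sqrt{\frac\Lambda p}+\sqrt{\frac{Ln\,(n/p)^{1/L}}m}\right).$$

### 3.2 Learning Guarantee for Wide Embeddings

A wide recommender can use paths that leave one view and enter the other. Let $L\ge2$, and split the sample into $2L$ blocks $S_0,S_1,\dots,S_{2L-2},S_*$, each of size $\tau n$. In this subsection, $w$ and $D$ are computed from $S_0$ alone. Put
$$\hat T_{c,t}=D^{-1}A_c(S_t),\qquad\hat K_c=\hat T_{c,1}\cdots\hat T_{c,2L-2}D^{-1},\qquad K_c=\mathbb E[\hat K_c\mid S_0].$$

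The entry $\hat K_c(j,j')$ sums over walks of length $2L-2$. If each of $j,j'$ is either $i$ or a neighbor of $u$, then each half of such a walk lies in the view of $u$ or of $i$. So the decoder can compute this entry.

At the critical sample size, single entries are far too noisy to be useful. The submatrix on a user's items is nevertheless accurate as a bilinear form.

**Lemma 3 (Path kernel).** *Let Assumption 1 hold, and fix $S_0$ with $w\ge\pi$ entrywise. Let $\tau\ge4L$ and $s\le n$. For a user $u$, draw $j_1,\dots,j_s$ i.i.d. from $\mu(\cdot\mid u)$, independently of $S_1,\dots,S_{2L-2}$. Define*
$$\xi_c=\max_{\alpha,\alpha'\in[-1,1]^s}\frac1{s^2}\sum_{q,q'}\alpha_q\alpha'_{q'}(\hat K_c-K_c)(j_q,j_{q'}).$$
*Then*
$$\mathbb E\xi_c\le CL\Lambda^{3/2}\sqrt{\frac1\tau+\frac n{s\tau^{2L-2}}}.$$

Taking $s$ proportional to $\tau$ produces the threshold $\tau^{2L-1}\asymp n$.

**Proposition 2.** *Fix $L,d,B,\Lambda,\epsilon$. There is a wide recommender of depth $L$ with no trained bits whose expected excess risk under Assumption 1 is at most $\epsilon$, using $O(n^{1+1/(2L-1)})$ samples.*

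### 3.3 Lower Bounds

The hard ratings are noiseless and have rank one: $y=\sigma_u\sigma_i$ with $\sigma$ uniform on $\{\pm1\}^V$. Thus $\mathcal L^*=0$. Expected risks in this subsection also average over $\sigma$.

**Proposition 3.** *Let $\mu$ be uniform, so that $\Lambda=1$. Suppose a recommender of depth $L$ with $b\ge1$ trained bits has expected risk at most $1/2$. Then*
$$m\ge\frac n{CL}(n/b)^{1/L}\ \text{ if it is compact},\qquad m\ge\frac n{CL}\min\{(n/b)^{1/L},n^{1/(2L-1)}\}\ \text{ if it is wide}.$$

**Proposition 4 (Unbounded lift).** *Fix $L,b\ge1$. Each of the following holds for infinitely many $n$ and a suitable $\mu$.*

1. *Every compact recommender has expected risk above $1/2$, for every $m$.*
2. *If $L\in\{2,3,5\}$, every wide recommender with expected risk at most $1/2$ uses $\Omega(n^{1+1/L})$ samples.*

## 4 Discussion

The following statements concern the setting of Theorem 1.

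**The Role of Depth.** Table 1 shows the rates at the two ends of the parameter range. With shared weights only, every layer lowers the exponent. With a trained embedding for every node, depth does not change the order. Proposition 1 also allows growing depth: at $L=\lceil\log n\rceil$, a constant number of real weights and $O(n\log n)$ samples suffice.

Table 1: Order of the minimax sample complexity.

| Model | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| Compact, $b$ a large constant | $n^2$ | $n^{3/2}$ | $n^{4/3}$ |
| Wide, $b$ constant | $n^2$ | $n^{4/3}$ | $n^{6/5}$ |
| Either, $b=n$ | $n$ | $n$ | $n$ |

**The Role of Normalization.** For the symmetric filter, the bound of [1] grows with $\|\tilde A\|_\infty$, which can be large when degrees are uneven. Proposition 1 shows that symmetric normalization with regularized degrees is rate-optimal however uneven the popularities are.

**The Role of Non-linearity.** Proposition 3 allows arbitrary activations and attention, and linear propagation matches it. Non-linearity between layers therefore cannot improve the minimax order. This supports the design of LightGCN [4], although our model keeps a non-linear readout.

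**The Role of the Training Strategy.** The training map is unrestricted. An augmentation such as Item Mixture [1] may improve constants, but it cannot beat these rates.

## 5 Related Work

**Generalization of GCNs.** Besides [1], recent work treats dependent samples in node and link prediction [6] and learning from a single large graph [7]. We are not aware of earlier matching bounds on the sample complexity of recommendation as a function of depth and model size.

**Graph convolution and spectral methods.** LightGCN has been related to low-pass filtering and truncated SVD [8, 9]. Lemma 1 is a version of the analysis of randomized subspace iteration [10, 11]. The new step is to apply it to the moments used by alternating least squares. This lets the network compete with every factorization under non-uniform sampling, where a truncated SVD of the data need not be a good predictor.

**Neighborhood methods.** The nearest-neighbor estimator of [12] uses about $n^{3/2}$ ratings. The closest predecessor of Proposition 2 is the work of Borgs et al. [13], who compare products of ratings along paths in much sparser graphs. They assume uniform sampling and i.i.d. latent variables, and their final estimate averages over the whole matrix. We borrow their path products, and we use a fresh block for each multiplication as in [14].

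**Limits of local computation.** Symmetry is a known obstacle for local algorithms in block models [15]. Loukas [16] proves depth-width lower bounds for graph problems, and Simchowitz et al. [17] bound the progress of matrix-vector queries for PCA. Proposition 3 additionally allows globally trained parameters, which it handles with the read-$k$ method [21, 22].

## 6 Conclusion

Under bounded lift and squared loss, we determined the order of the number of ratings needed at each depth and model size. The results are statistical. We do not claim that empirical risk minimization, or the decoder of Proposition 2, runs in polynomial time. Pairwise ranking losses, and the exact rate for wide recommenders without a lift bound, remain open.

## Notations

The letter $C$ denotes an absolute constant that may change between occurrences. Constants $C_0,C_1,C_2$ may depend on $L,d,B,\Lambda,\epsilon$. We write $s_j(M)$ for the $j$-th largest singular value, avg for a uniform average, and clip for projection onto $[-1,1]$.

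We use the standard maximal inequality: the expected maximum of $N$ centered sub-Gaussian variables with variance proxy $r$ is at most $\sqrt{2r\ln N}$.

## A Proof of Lemma 1

*Proof.* Let $r$ be the number of eigenvalues with $|\lambda_j|\ge\delta$. Collect them in a diagonal matrix $\Gamma$, and their orthonormal eigenvectors in $P\in\mathbb R^{n\times r}$. If $r=0$, take $W=0$.

Otherwise, $X_1=P^TX$ and $X_2=(I-PP^T)X$ are independent. Set
$$W=X_1^T(X_1X_1^T)^{-1}\Gamma^{1-L}P^TG.$$
Since $r\le\mathrm{ed}_L(M,\delta)$, we have $p-r-1\ge p/2$. The inverse Wishart identity $\mathbb E(X_1X_1^T)^{-1}=I/(p-r-1)$ then gives the bound on $\mathbb E\|W\|_F^2$.

Next,
$$M^LXW-MG=-M(I-PP^T)G+M^LX_2W.$$
The first term has norm at most $\delta\|G\|_F$. Given $X_1$, the second has mean zero and expected squared norm
$$\|M^L(I-PP^T)\|_F^2\,\|W\|_F^2\le\delta^{2L}\,\mathrm{ed}_L(M,\delta)\,\|W\|_F^2\le\tfrac p2\,\delta^{2L}\|W\|_F^2.$$
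The expectation of the right side is at most $\delta^2\|G\|_F^2$. ∎

## B Proof of Lemma 2

**Lemma B.1 ([19]).** *For symmetric matrices $Z_a$ and independent uniform signs $\varepsilon_a$,*
$$\mathbb E\,\mathrm{tr}\Big(\sum_a\varepsilon_aZ_a\Big)^{2L}\le(2L)^L\,\mathrm{tr}\Big(\sum_aZ_a^2\Big)^L.$$

*Proof of Lemma 2.* Put $\tau=m/n$. If $\tau<L$, the claim follows from $\hat\delta\le1$. So assume $\tau\ge L$.

**Step 1: Deterministic normalization.** Let $\bar w_v=\max\{\pi_v,1/n\}$ and $V_0=\{v:w_v<\bar w_v\}$. A node in $V_0$ has $\pi_v>1/n$ and $\deg(v)<m\pi_v/2$. By Chernoff's bound,
$$\mathbb E|V_0|\le ne^{-\tau/8}\le n(8L/\tau)^L.$$

Let $\bar A_c$ be $A_c$ normalized by $\bar w$ in place of $w$. Let $\Gamma$ be diagonal, with entries $\sqrt{\bar w_v/w_v}\le1$ outside $V_0$ and zero on $V_0$. Then $\tilde A_c-\Gamma\bar A_c\Gamma$ has rank at most $2|V_0|$, and $s_j(\Gamma\bar A_c\Gamma)\le s_j(\bar A_c)$. Hence
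$$\mathrm{ed}_L(\tilde A_c,\delta)\le2|V_0|+\mathrm{ed}_L(\bar A_c,\delta).$$

**Step 2: Signal and noise.** Write $\bar A_c=\mathbb E\bar A_c+F_c$. Assumption 1 gives
$$\|\mathbb E\bar A_c\|_F^2\le2\sum_{u,i}\frac{\mu(u,i)^2}{\pi_u\pi_i}\le2\Lambda.$$
By Weyl's inequality, $s_{2j}(\bar A_c)\le s_{2j-1}(\bar A_c)\le s_j(\mathbb E\bar A_c)+s_j(F_c)$. Also, $\min\{1,(x+x')^{2L}\}\le(2x)^2+(2x')^{2L}$ for $x,x'\ge0$. Therefore, for $\delta\le1$,
$$\max_c\mathrm{ed}_L(\tilde A_c,\delta)\le\frac{16\Lambda}{\delta^2}+\frac Y{\delta^{2L}},\qquad Y=2|V_0|+2\cdot4^L\sum_c\mathrm{tr}F_c^{2L}. \tag{2}$$

**Step 3: Moments of the noise.** Let $Z_a$ be the contribution of sample $a$ to $\bar A_c$. The matrix $\sum_aZ_a^2$ is diagonal, with entry at most $\tau^{-1}\deg(v)/(m\bar w_v)$ at $v$.

Binomial moments satisfy $\mathbb E\deg(v)^L\le(m\pi_v+L)^L$. This is at most $(2m\bar w_v)^L$, because $m\bar w_v\ge\tau\ge L$. Symmetrization and Lemma B.1 give
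$$\mathbb E\,\mathrm{tr}F_c^{2L}\le4^L(2L)^L\,n\,(2/\tau)^L=n(16L/\tau)^L.$$
Thus $\mathbb EY\le6n(64L/\tau)^L$.

As $p\ge4$, the condition defining $\hat\delta$ holds once both terms of the bound (2) are at most $p/8$. So
$$\hat\delta\le1/m+\sqrt{128\Lambda/p}+(8Y/p)^{1/(2L)}.$$
Jensen's inequality finishes the proof. ∎

## C Proof of Proposition 1

The argument has two parts.

- Replace the user embeddings of the best factorization by GCN embeddings, and then the item embeddings (Steps 1 and 2).
- Pass from empirical to true risk inside the fixed class $\mathcal M$ (Step 3).

**Lemma C.1 ([18]).** *On any $m$ pairs, the empirical Rademacher complexity of $\mathcal M$ is at most $CB\sqrt{n/m}$.*

*Proof of Proposition 1.* Fix $S$, and let $(z_v)$ minimize $\hat{\mathcal L}$ over $\mathcal M$. Let $\delta$ satisfy the condition of Lemma 1 for both filters.

**Step 1: User embeddings.** Put $\Sigma_u=\sum_iA_0(u,i)z_iz_i^T$ and $\beta_u=\sum_iA_1(u,i)z_i$. With the item embeddings fixed, the empirical risk of user embeddings $(x_u)$ is a constant plus
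$$\sum_u\big(x_u^T\Sigma_ux_u-2\beta_u^Tx_u\big).$$
Suppose each $e_u$ minimizes its summand over $\mathbb B$ with $(\Sigma'_u,\beta'_u)$ in place of $(\Sigma_u,\beta_u)$. Replacing every $z_u$ by $e_u$ then increases the empirical risk by at most
$$\sum_u\big(2B\|\Sigma'_u-\Sigma_u\|_F+4\sqrt B\|\beta'_u-\beta_u\|_2\big). \tag{3}$$

Let $G_0$ and $G_1$ have rows $\sqrt{w_i}\,\mathrm{vec}(z_iz_i^T)$ and $\sqrt{w_i}\,z_i$ at items, and zero rows at users. Then $\|G_0\|_F^2\le5B^2$ and $\|G_1\|_F^2\le5B$. Row $u$ of $\tilde A_0G_0$ is $\Sigma_u/\sqrt{w_u}$, and row $u$ of $\tilde A_1G_1$ is $\beta_u/\sqrt{w_u}$.

Take $W_c$ from Lemma 1. Let $\Sigma'_u$ and $\beta'_u$ be $\sqrt{w_u}$ times row $u$ of $H_0W_0$ and of $H_1W_1$. This common positive factor does not change the minimizers in (1). By Cauchy–Schwarz, (3) is at most
$$\sqrt5\,\big(2B\|H_0W_0-\tilde A_0G_0\|_F+4\sqrt B\|H_1W_1-\tilde A_1G_1\|_F\big),$$
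whose expectation is at most $43B^2\delta$.

**Step 2: Item embeddings.** Fix the new user embeddings and exchange the roles of users and items. Lemma 1 applies because the items use independent features. Hence
$$\mathbb E\big[\inf\nolimits_W\hat{\mathcal L}\,\big|\,S\big]\le\min_{\mathcal M}\hat{\mathcal L}+86B^2\hat\delta.$$
If no admissible $\delta\le1$ exists, this holds trivially, since all losses are at most $4B^2$.

**Step 3: True risk.** For every graph and all weights, the network's predictor belongs to $\mathcal M$. The loss is $4B$-Lipschitz on $[-B,B]$. Symmetrization, contraction and Lemma C.1 give
$$\mathbb E\sup_{\mathcal M}(\mathcal L-\hat{\mathcal L})\le CB^2\sqrt{n/m}.$$
Together with $\mathbb E\min_{\mathcal M}\hat{\mathcal L}\le\mathcal L^*$, this proves the first bound. Lemma 2 gives the second. ∎

## D Proof of Lemma 3

In Appendices D and E, norms and inner products of functions on $V$ are weighted by $w$. Put $\ell=L-1$ and $T_c=D^{-1}\mathbb EA_c$, so that $K_c=T_c^{2\ell}D^{-1}$.

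The operator $T_c$ is self-adjoint. Since $w\ge\pi$, it is a contraction in $L^1$, $L^2$ and $L^\infty$. Assumption 1 gives
$$\|T_cg\|_\infty\le\Lambda\|g\|_1,\qquad\|T_cg\|_2^2\le\Lambda\|g\|_1^2,\qquad|K_c(j,j')|\le\Lambda. \tag{4}$$

*Proof.* Let $\nu_\alpha=s^{-1}\sum_q\alpha_q\mathbf 1_{j_q}/w_{j_q}$, and let $\nu$ be the case $\alpha=(1,\dots,1)$. Then $|\nu_\alpha|\le\nu$ and $\|\nu\|_1=1$. Separating equal from distinct indices gives $\mathbb E\|\nu\|_2^2\le n/s+\Lambda$.

**Step 1: Spreading of the unsigned walk.** Fix $g\ge0$. Computing the variance coordinatewise and using $w_v\ge1/n$ gives
$$\mathbb E\|\hat T_{0,t}g\|_2^2\le\|T_0g\|_2^2+\|g\|_2^2/\tau\le\Lambda\|g\|_1^2+\|g\|_2^2/\tau.$$
The norm $\|\hat T_{0,t}g\|_1$ is the block average of $g(u_a)+g(i_a)$, and $\|g\|_2^2\le n\|g\|_1^2$. Hence
$$\mathbb E\|\hat T_{0,t}g\|_1^2\le(1+2/\tau)\|g\|_1^2.$$

Let $g_r$ be the result of applying $r\le2\ell$ of these independent operators to $\nu$. Since $\tau\ge4L$, we have $\mathbb E\|g_r\|_1^2\le3$. Induction on $r$ gives
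$$\mathbb E\|g_r\|_2^2\le6\Lambda+\frac n{s\tau^r}. \tag{5}$$

**Step 2: One block at a time.** By telescoping, the bilinear form in $\xi_c$ equals
$$\sum_{t=1}^{2\ell}\langle f_t,(\hat T_{c,t}-T_c)h_t\rangle,\qquad f_t=T_c^{t-1}\nu_\alpha,\quad h_t=\hat T_{c,t+1}\cdots\hat T_{c,2\ell}\,\nu_{\alpha'}.$$
Uniformly in $\alpha$ and $\alpha'$,
$$|f_t|\le\bar f_t:=T_0^{t-1}\nu,\qquad|h_t|\le\bar h_t:=\hat T_{0,t+1}\cdots\hat T_{0,2\ell}\,\nu.$$

Condition on everything except $S_t$. The $t$-th term is the centered block average of
$$y_a^c\big(f_t(u_a)h_t(i_a)+f_t(i_a)h_t(u_a)\big).$$
By Assumption 1, these functions have a common envelope with second moment at most $2\Lambda\|\bar f_t\|_2^2\|\bar h_t\|_2^2$. The maximum over $(\alpha,\alpha')$ is attained at one of $4^s$ pairs of sign vectors.

Apply symmetrization and the maximal inequality, and then remove the conditioning by Cauchy–Schwarz. The expected maximum of the $t$-th term is at most
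$$C\left(\frac{\Lambda s}{\tau n}\,\mathbb E\|\bar f_t\|_2^2\ \mathbb E\|\bar h_t\|_2^2\right)^{1/2}. \tag{6}$$

**Step 3: Summation.** For $t=1$, use $\mathbb E\|\bar f_1\|_2^2\le2\Lambda n/s$ and (5) with $r=2\ell-1$. Then (6) is at most
$$C\Lambda^{3/2}\sqrt{1/\tau+n/(s\tau^{2\ell})}.$$
For $t\ge2$, (4) gives $\|\bar f_t\|_2^2\le\Lambda$, and (5) gives $\mathbb E\|\bar h_t\|_2^2\le7\Lambda n/s$. Then (6) is at most $C\Lambda^{3/2}/\sqrt\tau$. Summing over $t$ proves the lemma. ∎

## E Proof of Proposition 2

The argument has three parts.

- Express a near-optimal item embedding as a Lipschitz function of one-hop moments (Step 1).
- Use the path kernel to list few candidates for these moments on the user's items (Steps 2 and 3).
- Let the user's own ratings choose among the candidates (Step 4).

**Lemma E.1 ([20], Section 3.3).** *For squared loss with predictions and outcomes in $[-1,1]$, exponential weighting with rate $1/8$ over $N$ experts has cumulative regret at most $8\ln N$ on every sequence.*

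*Proof of Proposition 2.* Consider first the depth-one rule that predicts the mean observed rating of the pair, or zero if there is none. If the pair was seen $N$ times, the excess risk at that pair is at most $2/(N+1)$. Since $\mathbb E[1/(N+1)]\le1/(m\mu(u,i))$, the total excess risk is at most $n^2/m$. This settles $L=1$, and also bounded $n$.

Now let $L\ge2$ and let $n$ be large. Take $\tau=\lceil C_0n^{1/(2L-1)}\rceil$ and $s=\lfloor\eta\tau\rfloor$. The constants $C_0$ and $\eta,\lambda,\gamma\in(0,1)$ are chosen at the end. As in Appendix B, $w\ge\pi$ fails with probability at most $ne^{-\tau/8}$. Fix $S_0$ for which it holds.

Given a test example $(u,i,y)$, take the first $s-1$ samples of $u$ in $S_*$. Insert the test example at a uniformly random position $q^*$, obtaining a list $(j_q,y_q)_{q\le s}$. If $u$ has too few samples, predict zero.

This last event has probability at most $s/\tau\le\eta$. Indeed, among the $\tau n+1$ exchangeable examples, at most $ns$ belong to users who occur fewer than $s$ times. For the analysis we complete a short list with fresh draws, which changes the risk by at most $4\eta$. Given $u$, the list is then i.i.d. from $\mathcal D(\cdot\mid u)$ and independent of $q^*$.

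Distances on $\mathbb R^s$ below are mean absolute differences.

**Step 1: A Lipschitz readout.** Let $\Sigma_+$ be the Frobenius projection of $\Sigma$ onto the symmetric positive semidefinite matrices. Define
$$\Psi(\Sigma,\beta)=\arg\min_{x\in\mathbb B}\ x^T(\Sigma_++\lambda I)x-2\beta^Tx.$$
Adding the optimality conditions at two inputs gives
$$\lambda\|\Psi(\Sigma,\beta)-\Psi(\Sigma',\beta')\|_2\le\sqrt B\|\Sigma-\Sigma'\|_F+\|\beta-\beta'\|_2. \tag{7}$$

Let $(z_v)$ attain $\mathcal L^*$. Let $g_0(v)=z_vz_v^T$ and $g_1(v)=z_v$ at users, and let both vanish at items. Put $F=(T_0g_0,T_1g_1)$. With the user embeddings fixed, the risk of item embeddings $(x_j)$ is a constant plus
$$\sum_jw_j\big(x_j^T(T_0g_0)(j)\,x_j-2(T_1g_1)(j)^Tx_j\big).$$
So $f^*(u,j)=z_u^T\Psi(F(j))$ has risk at most $\mathcal L^*+5\lambda B$.

**Step 2: Moments are close to the range of the kernel.** Each of the $d^2+d$ coordinates of $F$ has the form $f=T_cg$ with $\|g\|_2\le\sqrt5B$.

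Let $\Pi$ project onto the eigenvalues of $T_c$ of modulus at least $\gamma$, and let $g'=T_c^{1-\ell}\Pi g$, inverting on the range of $\Pi$. Then $f'=T_c^\ell g'$ satisfies
$$\|f-f'\|_2\le\gamma\|g\|_2,\qquad\|g'\|_2\le\gamma^{1-\ell}\|g\|_2.$$
After averaging over $u$, each $j_q$ has law $\pi\le w$. So the expected distance between $f$ and $f'$ on the list is at most $\gamma\|g\|_2$.

Put $\phi_q(v)=T_c^\ell(j_q,v)/w_v$. Then $f'(j_q)=\langle\phi_q,g'\rangle$ and $K_c(j_q,j_{q'})=\langle\phi_q,\phi_{q'}\rangle$. In particular, $\|\phi_q\|_2^2\le\Lambda$. Set
$$\Phi=\frac1s\sum_q\phi_q\otimes\phi_q,\qquad\rho=\gamma^{2\ell},\qquad\alpha_q=\langle\phi_q,(\Phi+\rho I)^{-1}g'\rangle.$$
Direct calculation gives
$$\frac1s\sum_{q'}K_c(j_q,j_{q'})\alpha_{q'}=f'(j_q)-\rho\alpha_q,\qquad\frac1s\sum_q(\rho\alpha_q)^2\le\frac\rho4\|g'\|_2^2\le\frac{\gamma^2}4\|g\|_2^2.$$
Moreover, $|\alpha_q|\le R:=3B\sqrt\Lambda\,\gamma^{-3\ell}$. Hence $(f(j_q))_q$ has expected distance at most $4B\gamma$ from the set
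$$\mathcal K_c=\Big\{\Big(\frac1s\sum_{q'}K_c(j_q,j_{q'})\alpha_{q'}\Big)_{q\le s}:\ \|\alpha\|_\infty\le R\Big\}.$$

**Step 3: Few candidates.** The set $\mathcal K_c$ lies in the convex hull of $2s$ vectors with entries bounded by $R\Lambda$. By Maurey's sampling argument, averages of $q_0=\lceil(R\Lambda/\gamma)^2\rceil$ of these vectors form a $\gamma$-cover of size at most $(2s)^{q_0}$.

Define $\hat{\mathcal K}_c$ in the same way from $\hat K_c$. It is determined by the two views and $q^*$, and its Hausdorff distance from $\mathcal K_c$ is at most $R\xi_c$. The decoder chooses a set $\mathcal A_c$ of at most $(2s)^{q_0}$ points with the least covering radius for $\hat{\mathcal K}_c$, by a rule that depends only on $\hat{\mathcal K}_c$. This radius is at most $\gamma+R\xi_c$. Therefore
$$\mathbb E\,\mathrm{dist}\big((f(j_q))_q,\mathcal A_c\big)\le5B\gamma+2R\,\mathbb E\xi_c. \tag{8}$$

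**Step 4: Prediction.** An expert consists of a point $x$ in a fixed $\gamma$-net of $\mathbb B$ and an array $\hat F$. Each of the $d^2+d$ coordinates of $\hat F$ is taken from the corresponding set $\mathcal A_c$. At position $q$, the expert predicts $\mathrm{clip}(x^T\Psi(\hat F(q)))$. The logarithm of the number of experts is $O(\log s)$.

Run exponential weighting along the list and output its prediction at position $q^*$. This uses only the ratings before $q^*$, which are training ratings of $u$. The list and the experts are independent of $q^*$, so the expected test loss equals the expected average loss along the list.

Clipping does not increase the loss, and the clipped loss is 4-Lipschitz. By Lemma E.1, (7) and (8), the expected excess risk is at most
$$4ne^{-\tau/8}+4\eta+5\lambda B+4\gamma\sqrt B+\frac{4B(d^2+d)}\lambda\Big(5B\gamma+2R\max_c\mathbb E\xi_c\Big)+O\Big(\frac{\log s}s\Big).$$

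Choose $\eta$ and $\lambda$ small, and then $\gamma$ small. This fixes $R$. By Lemma 3,
$$\mathbb E\xi_c\le CL\Lambda^{3/2}\sqrt{1/\tau+2/(\eta C_0^{2L-1})}.$$
A large $C_0$ therefore makes the total at most $\epsilon$ for all large $n$. ∎

## F Proofs of Section 3.3

**Lemma F.1.** *Let $\sigma$ be uniform on $\{\pm1\}^V$, and let $\mathcal X$ and $\Theta$ be finite. Suppose each $\zeta_x^\theta(\sigma)\in[-1,1]$ depends only on the signs in a set $V_x$, and every node lies in at most $r|\mathcal X|$ of these sets, where $r|\mathcal X|\ge1$. Then*
$$\mathbb E\max_{\theta\in\Theta}\ \operatorname{avg}_{x\in\mathcal X}(\zeta_x^\theta-\mathbb E\zeta_x^\theta)\le\sqrt{2r\ln|\Theta|}.$$

*Proof.* Finner's inequality [21] states that $\mathbb E\prod_xF_x\le\prod_x(\mathbb EF_x^K)^{1/K}$ for nonnegative functions of independent variables, when each variable enters at most $K$ of them. Apply it with $K=r|\mathcal X|$ and $F_x=\exp(t(\zeta^\theta_x-\mathbb E\zeta^\theta_x)/|\mathcal X|)$. By Hoeffding's lemma, the right side is at most $e^{t^2r/2}$. Now use the maximal inequality. ∎

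In both proofs below we may clip the decoder. Since $(\hat f-y)^2\ge1-2y\hat f$, expected risk at most $1/2$ requires
$$\mathrm{corr}:=\mathbb E[\sigma_u\sigma_i\hat f(u,i)]\ge1/4. \tag{9}$$
We apply Lemma F.1 conditionally on $\omega$ and on the sampled pairs, which are independent of $\sigma$.

### F.1 Proof of Proposition 3

*Proof.* Let $k=2m/n$. The sign of an unsampled user is independent of $S$, so $\mathrm{corr}\le k$. Thus (9) gives $k\ge1/4$. Put
$$\kappa=\max\{k,2\}\le8k,\qquad\Delta=\lceil(L+6)\kappa\rceil\le CLk.$$

**Step 1: Geometry of the graph.** The expected number of paths of length $t$ from a given node is at most $k^t$. With both endpoints given, it is at most $2k^t/n$.

Call $v$ *light* if every node of $N_L(v)$ has degree at most $\Delta$. Given a path, the degree of its last node is dominated by $1+\mathrm{Bin}(m,2/n)$. This exceeds $\Delta$ with probability at most $(ek/\Delta)^\Delta\le2^{-\Delta}$. Hence
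$$\Pr(v\text{ is not light})\le2\kappa^L2^{-\Delta}\le2^{-11}.$$
Every node belongs to $N_L(v)$ for at most $2\Delta^L$ light nodes $v$, since each such $v$ is reached through nodes of degree at most $\Delta$.

The graph is bipartite, so $N_L(u)$ and $N_L(i)$ meet only if $u$ and $i$ are within distance $2L-1$. This has probability at most $4\kappa^{2L-1}/n$.

**Step 2: Compact recommenders.** We treat the item's embedding and sign as further parameters. For $\theta,e\in\{0,1\}^b$ and $\varsigma\in\{\pm1\}$, define
$$\zeta_u^{\theta,e,\varsigma}=\varsigma\,\sigma_u\,\mathrm{Dec}\big(\omega,\theta,\mathrm{Enc}(\omega,\theta,\text{view of }u),e\big)$$
for light users, and set it to zero for the others.

This variable depends only on the signs in $N_L(u)$. It has mean zero, because replacing $\sigma$ by $-\sigma$ preserves every rating. For each item $i$, the light users contribute at most $\max_{\theta,e,\varsigma}\operatorname{avg}_u\zeta_u^{\theta,e,\varsigma}$ to $\operatorname{avg}_u\sigma_u\sigma_i\hat f(u,i)$.

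Lemma F.1, with $r=4\Delta^L/n$ and $|\Theta|=2^{2b+1}$, gives
$$\mathrm{corr}\le2^{-11}+\sqrt{17b\Delta^L/n}.$$
By (9), $\Delta^L\ge n/(Cb)$, which is the first claim.

**Step 3: Wide recommenders.** Call a pair $(u,i)$ *good* if both nodes are light and $N_L(u)\cap N_L(i)=\emptyset$. For good pairs, let $\zeta^\theta_{ui}$ be $\sigma_u\sigma_i$ times the prediction made with parameter $\theta$. Set it to zero for other pairs.

Flipping all signs in $N_L(u)$ preserves both views and reverses $\sigma_u\sigma_i$. So $\mathbb E\zeta^\theta_{ui}=0$. Each sign affects at most $2\Delta^L\cdot n/2$ good pairs, and Lemma F.1 again applies with $r=4\Delta^L/n$. It gives
$$\mathrm{corr}\le2^{-10}+4\kappa^{2L-1}/n+\sqrt{6b\Delta^L/n}.$$
By (9), either $\kappa^{2L-1}\ge n/C$ or $\Delta^L\ge n/(Cb)$. ∎

### F.2 Proof of Proposition 4

*Proof.* Let $\mathcal G$ consist of $N\ge100b$ disjoint copies of a regular bipartite graph $\mathcal G_0$ of girth at least $2L+2$. Let $\mu$ be uniform on its edge set $E$.

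For an edge $x=(u,i)$, let $\zeta_x^\theta$ be its rating times the prediction made with parameter $\theta$. This depends only on the signs in one copy. Lemma F.1 with $r=1/N$ gives
$$\mathrm{corr}<\tfrac18+\mathbb E\max_\theta\ \operatorname{avg}_{x\in E}\mathbb E_\sigma\zeta_x^\theta. \tag{10}$$

**(Case 1) Compact recommenders.** Take $\mathcal G_0$ of degree $200b$. It exists by [23], after passing to a bipartite double cover.

The edges with an endpoint within distance $L-1$ of $u$ or $i$ in $\mathcal G$ form a tree, and $\zeta_x^\theta$ depends only on their ratings. On a tree these ratings are independent uniform signs. Hence $\mathbb E_\sigma\zeta_x^\theta$ is unchanged if all edges of $\mathcal G$ receive independent uniform ratings.

For fixed $\theta$, the vector of predictions on $E$ lies in a fixed set of size at most $2^{nb}$. By the maximal inequality, its expected average correlation with independent signs is at most
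$$\sqrt{2nb\ln2/|E|}<1/8,$$
since $|E|=100nb$. So (10) contradicts (9) for every $m$ and every $N\ge100b$.

**(Case 2) Wide recommenders.** For $L\in\{2,3,5\}$ and every prime power $q$, there is a $(q+1)$-regular bipartite graph of girth $2L+2$ with $2(1+q+\dots+q^L)$ nodes. These are the incidence graphs of projective planes and the graphs of [24]. Take one as $\mathcal G_0$, with $N=100b$. Then $|E|=\Omega(n^{1+1/L})$.

If an edge $(u,i)$ was not sampled, the girth forces $N_L(u)\cap N_L(i)=\emptyset$ in the training graph. The sign flip of Appendix F.1 then gives $\mathbb E_\sigma\zeta_x^\theta=0$. So (9) and (10) imply $m\ge|E|/8$. ∎

## G Proof of Theorem 1

*Proof.* Both lower bounds follow from Proposition 3.

**Step 1: Finite precision.** Fix a small constant $\delta\in(0,1)$, and suppose $\hat\delta\le\delta$. Run Steps 1 and 2 of Appendix C with this $\delta$. As soon as a weight matrix is built, round its entries independently and without bias to adjacent multiples of $\delta/(dp)$.

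We have $\mathbb E\|H_c\|_F^2=p\,\mathrm{tr}\tilde A_c^{2L}\le p\,\mathrm{ed}_L(\tilde A_c,\delta)\le p^2$. So rounding changes $H_cW_c$ by a matrix of expected squared norm at most $\delta^2$. The expected empirical risk remains within $CB^2\delta$ of $\min_{\mathcal M}\hat{\mathcal L}$.

In grid units, the four weight matrices form an integer vector with at most $4pd^2$ entries. By Lemma 1, its expected squared norm is at most $C_1p$. With probability at least $1-\delta$, its $\ell_1$ norm is therefore at most $C_1p/\delta$. The number of such integer vectors is at most
$$2^{8pd^2+C_1p/\delta}=:2^{C_2p}.$$

**Step 2: Compact recommenders.** Take $p=\lfloor b/C_2\rfloor$ and minimize the empirical risk over this finite set of weights. Round the output embeddings to a $\delta$-net of $\mathbb B$, which takes a constant number of bits per node.

Since $\Pr(\hat\delta>\delta)\le\mathbb E\hat\delta/\delta$, Step 3 of Appendix C bounds the expected excess risk by
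$$CB^2\big(\delta+\mathbb E\hat\delta/\delta+\sqrt{n/m}\big).$$
Choose $\delta$ to be a small multiple of $\epsilon/B^2$. By Lemma 2, the bound is at most $\epsilon$ once $b\ge b_0$ and $m$ is a large constant times $n(n/b)^{1/L}$.

**Step 3: Wide recommenders.** For $b\ge b_0$, use the better of Step 2 and Proposition 2. For $b<b_0$, Proposition 2 suffices, because $n^{1/(2L-1)}\le b_0^{1/L}(n/b)^{1/L}$. ∎
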